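# A short proof of the oracle property for multi-kernel linear mixed models with adaptive lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Li, Lu and Wen (2020) showed that an adaptive lasso penalty on the restricted likelihood selects the predictive kernels of a linear mixed model and estimates their variances at the parametric rate. Their argument rests on general limit theory for restricted maximum likelihood (REML), because the data form a single Gaussian vector with a dense covariance matrix.

**Results:** We give a short, self-contained proof of all three parts of their theorem: existence of a $\sqrt n$-consistent local maximizer, sparsity and asymptotic normality. One matrix identity shows that the restricted log-likelihood is strongly concave near the truth, and each part then takes a few lines. We assume a fixed number of kernels, adaptive weights of the usual orders, a positive definite limit for the information per observation, and whitened kernels of spectral norm $o(\sqrt n)$. Apart from positive definiteness, the conditions on the kernels are necessary for the score limit theorem that the original argument uses. The same proof covers a fixed number of fixed effects with positive definite limiting information.

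## 1 Introduction

Linear mixed models predict complex traits by giving each genomic region a similarity matrix, or kernel, and a variance component (Speed and Balding, 2014; Weissbrod *et al.*, 2016). Most regions carry no signal, so one must decide which components vanish. Li *et al.* (2020) do this for multi-omics data by combining the adaptive lasso (Zou, 2006) with the two-stage procedure of Lin *et al.* (2013). Their main result, Theorem 1, is an oracle property for the variance components. Their Theorem 2 is its counterpart for the fixed effects.

Existing proofs of such results have two layers. The first is a limit theory for the Gaussian likelihood, such as that of Mardia and Marshall (1984) or Cressie and Lahiri (1993), both built on Sweeting (1980). The second treats the penalty, usually by the method of Fan and Li (2001). For example, Chu *et al.* (2011) combine Mardia and Marshall with Fan and Li to select covariates in spatial regression. Li *et al.* (2020) combine Cressie and Lahiri with Fan and Li. A general theory of penalized estimation on the boundary of the parameter space is given by Yoshida and Yoshida (2022).

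The difficulty in the first layer is to control the likelihood uniformly in the parameter. The introductory account of Bachoc (2020), for unpenalized estimation, uses uniform eigenvalue bounds, three derivatives of the covariance and a separate consistency theorem. Recent work on other Gaussian covariance models uses third-derivative bounds (Qaqish *et al.*, 2026) or chaining (Simas and Wallin, 2026). Closest to our hypotheses, Ekvall and Bottai (2025) approximate the distribution of the score through the ratio of the spectral and Frobenius norms of the whitened kernels; see also Shedden and Ekvall (2026). Their subject is confidence regions.

When the covariance is linear in its parameters, uniformity can be had directly. Up to a negligible error, the Hessian depends on the data only through finitely many random vectors that do not involve the parameter. This observation (i) replaces the first layer by a one-line estimate, (ii) makes the second layer a concave maximization problem and (iii) requires assumptions only at the true parameter. The other ingredients are known. The use of convexity follows Hjort and Pollard (1993), Knight and Fu (2000) and Zou (2006). Arguing from a uniformly convergent Hessian follows Sweeting (1980) and Geyer (2013), and obtaining sparsity by comparing the score with the penalty is due to Fan and Li (2001).

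Section 2 gives the model and the theorems. Section 3 compares our assumptions and proof with earlier ones. The assumptions are listed in Appendix A.1, and the complete proofs are in Appendix A.2.

## 2 Materials and methods

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Limits are taken as $n\to\infty$.

### 2.1 Linear mixed model with multiple kernels

Listing all regions, omics layers and interactions under one index, the model is

$$
Y\sim N(X\beta^*,\Sigma^*),\qquad \Sigma^*=\Sigma(\theta^*),\qquad \Sigma(\theta)=\sum_{j=1}^d\theta_jK_j .
$$

The $n\times p$ design $X$ and the positive semidefinite $n\times n$ kernels $K_j$ are non-random, and $K_1=I_n$. The parameter space is given by $\theta_1>0$ and $\theta_j\ge0$ for $j\geq 2$. Neither $d$ nor $\theta^*$ depends on $n$. Let $S=\{j:\theta_j^*\ne0\}$.

Let the columns of $L$ be a basis of the orthogonal complement of the column space of $X$, chosen so that $L^\top\Sigma^*L=I$. Define

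$$
z=L^\top Y\sim N(0,I),\qquad A_j=n^{-1/2}L^\top K_jL,\qquad \rho_n=\max_j\|A_j\|.
$$

The restricted log-likelihood $l_R$ is the log-likelihood of $z$ (Patterson and Thompson, 1971). Another choice of basis changes it only by a constant. In the local coordinate $u=\sqrt n(\theta-\theta^*)$ it is, up to a constant,

$$
F(u)=-\tfrac12\log\det(I+B)-\tfrac12z^\top Rz,\qquad B=\sum_ju_jA_j,\qquad R=(I+B)^{-1}. \tag{1}
$$

### 2.2 Penalized maximum likelihood estimator

The two stages maximize

$$
Q_R(\theta)=l_R(\theta)-\lambda_1\sum_j\omega_{1j}|\theta_j|,
$$

$$
Q_f(\beta)=-\tfrac12(Y-X\beta)^\top\Sigma(\hat\theta)^{-1}(Y-X\beta)-\lambda_2\sum_j\omega_{2j}|\beta_j| .
$$

Here $\lambda_1,\lambda_2\ge0$ depend on $n$, and the non-negative weights may depend on the data. An infinite weight, which arises when an initial estimate is zero, is read as the constraint that the coordinate be zero. We set $\infty\cdot0=0$.

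### 2.3 Theoretical results

Assumption (A1) requires that $\frac12\operatorname{tr}(A_jA_k)\to J_{jk}$ with $J$ positive definite, and that $\rho_n\to0$. Assumption (A2) gives the orders of the weights, and (A3) concerns the design. Fix any sequence $r_n\to\infty$ with $r_n(\rho_n+n^{-1/2})\to0$, and put

$$
\mathcal B_n=\{\theta:|\theta-\theta^*|\le r_n/\sqrt n\}.
$$

Every $\sqrt n$-consistent estimator lies in $\mathcal B_n$ with probability tending to one.

**Lemma 1.** *Under (A1),*

$$
Z:=\nabla F(0)\to_dN(0,J)\qquad\text{and}\qquad \eta:=\sup_{|u|\le r_n}\|\nabla^2F(u)+J\|\to_p0 .
$$

**Theorem 1.** *Assume (A1), and (A2) for the weights $\omega_{1j}$.*

**a.** *If $\lambda_1/\sqrt n\to0$, then with probability tending to one $Q_R$ has exactly one local maximizer $\hat\theta$ in $\mathcal B_n$. It satisfies $\hat\theta-\theta^*=O_p(n^{-1/2})$.*

**b.** *If $\lambda_1\to\infty$, then for each $M>0$ the following holds with probability tending to one. For all $\theta\in\mathcal B_n$ in the parameter space with $|\theta_S-\theta_S^*|\le Mn^{-1/2}$ and $\theta_{S^c}\neq0$,*

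$$
Q_R(\theta_S,\theta_{S^c})<Q_R(\theta_S,0),
$$

*and no such $\theta$ is a local maximizer.*

**c.** *If $\lambda_1\to\infty$ and $\lambda_1/\sqrt n\to0$, then $P(\hat\theta_{S^c}=0)\to1$ and*

$$
\sqrt n\,J_{SS}\Big[\hat\theta_S-\theta^*_S+\frac{\lambda_1}{n}J_{SS}^{-1}h\Big]\to_dN(0,J_{SS}),\qquad h=\big(\omega_{1j}\operatorname{sgn}\theta_j^*\big)_{j\in S}.
$$

**Theorem 2.** *Assume (A3), and (A2) for the weights $\omega_{2j}$. Let $\hat\theta$ be $\sqrt n$-consistent, and suppose that either $P(\hat\theta_{S^c}=0)\to1$ or $\max_j\|K_j\|=O(1)$. Then parts a–c of Theorem 1 hold for $Q_f$, with $\beta,\lambda_2,\omega_{2j},J_\beta$ in place of $\theta,\lambda_1,\omega_{1j},J$. The support of $\beta^*$ replaces $S$, and $r_n=n^{1/4}$.*

Theorem 1 contains Theorem 1 of Li *et al.* (2020), with the same condition on $\lambda_1$ in each part, and adds local uniqueness. They do not specify the range of the null coordinates in part b. We read it locally, as in Lemma 1 of Fan and Li (2001), on which they rely. There the range is a ball of radius $O(n^{-1/2})$, and $\mathcal B_n$ is larger. The proof applies unchanged if negative values of the null variance components are admitted.

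Theorem 2 covers a known covariance matrix, by taking $\hat\theta=\theta^*$. It also covers the two-stage procedure, by taking $\hat\theta$ from Theorem 1c.

## 3 Results

### 3.1 The strength of the assumptions

Li *et al.* (2020) list their assumptions (S.1)–(S.5) in a supplement that was not available to us. We therefore compare with their main text, whose Lemma 1 states that (S.1)–(S.4) imply a central limit theorem for the score. That conclusion already forces both limits in (A1).

**Proposition 1.** *If $n^{-1/2}\nabla l_R(\theta^*)\to_dN(0,J)$ for some matrix $J$, then $\frac12\operatorname{tr}(A_jA_k)\to J_{jk}$ for all $j,k$, and $\rho_n\to0$.*

Thus any assumptions that yield their lemma with a nonsingular $J$ imply (A1). The proposition serves only this comparison and is not used to prove the theorems. It is a case of the classical description of the limits of Gaussian quadratic forms (Sevast'yanov, 1961).

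Nonsingularity is a standard requirement of the theories they invoke, and it cannot be dropped from part a. Take no fixed effects, $d=2$, $\theta^*=(1,0)$ and $\lambda_1=0$. Let $K_2$ be diagonal, with $\lceil\sqrt n\rceil$ ones and zeros elsewhere. Then $\rho_n\to0$ and $J=\operatorname{diag}(\frac12,0)$.

In this example the log-likelihood is strictly concave in the precisions $1/\theta_1$ and $1/(\theta_1+\theta_2)$, which range over a convex set. Its only local maximizer has $\hat\theta_2=\max(s-s',0)$, where $s$ is the mean of $Y_i^2$ over the indices selected by $K_2$ and $s'$ is the mean over the rest. Hence $n^{1/4}\hat\theta_2\to_d\max\{N(0,2),0\}$, and $\hat\theta$ is not $\sqrt n$-consistent.

### 3.2 The comparison with existing proofs

According to their main text, Li *et al.* (2020) import the general REML theory of Cressie and Lahiri and then apply the results of Fan and Li. Our proof imports neither. Its probabilistic inputs are the mean and variance of a Gaussian quadratic form and Lyapunov's central limit theorem. It has no preliminary consistency theorem, covering argument or third derivative, and it needs no separate analysis of the boundary.

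The saving comes from inequality (4) below. The vector $z$ has length of order $\sqrt n$, whereas each $A_jz$ is bounded in probability. Bounding third derivatives through spectral norms and $|z|^2$ gives the order $n\rho_n^3$, which need not vanish under (A1). Inequality (4) keeps $z$ attached to a kernel and needs only $\rho_n\to0$. Once it is known, the objective is concave near the truth, and the three parts of the theorem follow from three inequalities for one function.

## 4 Discussion

The oracle property of the multi-kernel model follows from the linearity of its covariance matrix and the local concavity that this provides. Since $L^\top L\preceq I/\theta_1^*$, the spectral condition holds whenever $\|K_j\|=o(\sqrt n)$ for all $j$. The kernels may therefore be dense and non-commuting, with growing eigenvalues. Theorem 1 restricts $X$ only through (A1).

The results have the same scope as the original ones. The outcome is Gaussian, the number of kernels is fixed, and the statements about $Q_R$ are local. We make no claim about maximizers of $Q_R$ outside $\mathcal B_n$, or about tuning by the Bayesian information criterion.

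## Appendix

### A.1 Assumptions

**(A1)** For all $j,k$, $\frac12\operatorname{tr}(A_jA_k)\to J_{jk}$, where $J$ is positive definite, and $\rho_n\to0$.

**(A2)** The weight $\omega$ of a coordinate whose true value is non-zero satisfies $\omega=O_p(1)$. The weight of a coordinate whose true value is zero satisfies $1/\omega=O_p(n^{-1/2})$.

**(A3)** The dimension $p$ and the vector $\beta^*$ are fixed, and $n^{-1}X^\top(\Sigma^*)^{-1}X\to J_\beta$, a positive definite matrix.

The first condition in (A1) says that the REML information divided by $n$ converges. Assumption (A2) holds for the weights of Li *et al.* (2020), which are the reciprocal absolute values of a $\sqrt n$-consistent estimator, with weight zero on the error variance. Part a uses only the first half of (A2).

### A.2 Proofs

We use two textbook facts, along with the Cramér–Wold device and Slutsky's lemma.

- For standard normal $z$ and any square matrix $H$, the form $z^\top Hz$ has mean $\operatorname{tr}H$ and variance at most $2\|H\|_F^2$.
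- (Lyapunov) A sum of independent centred variables converges in law to $N(0,v)$ if the sum of their variances tends to $v>0$ and the sum of their fourth moments tends to zero.

**Proof of Lemma 1.** Since $\partial_jR=-RA_jR$, differentiating (1) gives

$$
\partial_jF=\tfrac12z^\top RA_jRz-\tfrac12\operatorname{tr}(RA_j), \tag{2}
$$

$$
\partial_j\partial_kF=\tfrac12\operatorname{tr}(RA_jRA_k)-(A_jRz)^\top R\,(A_kRz). \tag{3}
$$

*The Hessian.* All bounds here are uniform over $|u|\le r_n$. We have $\|B\|\le\sqrt d\,r_n\rho_n\to0$, so $I+B$ is positive definite for large $n$ and $\|R-I\|\to0$. By (A1), $E|A_jz|^2=\|A_j\|_F^2=O(1)$, so $|A_jz|=O_p(1)$. The identity $R=I-RB$ now gives

$$
|A_jRz-A_jz|=\Big|A_jR\sum_ku_kA_kz\Big|\le\rho_nr_n\|R\|\sum_k|A_kz|=o_p(1). \tag{4}
$$

Also $\|RA_j-A_j\|_F\le\|R-I\|\,\|A_j\|_F\to0$. By the Cauchy–Schwarz inequality, every $R$ in (3) can therefore be replaced by $I$ at a cost of $o_p(1)$:

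$$
\partial_j\partial_kF(u)=\tfrac12\operatorname{tr}(A_jA_k)-z^\top A_jA_kz+o_p(1).
$$

The quadratic form does not involve $u$. Its mean is $\operatorname{tr}(A_jA_k)\to2J_{jk}$, and its variance is at most $2\rho_n^2\|A_k\|_F^2\to0$. Hence $\eta\to_p0$.

*The score.* Fix $t\ne0$ and let $\mu_i$ be the eigenvalues of $\sum_jt_jA_j$. By (2) at $u=0$ and rotation invariance,

$$
t^\top Z\overset{d}{=}\tfrac12\sum_i\mu_i(\xi_i^2-1), \tag{5}
$$

with independent standard normal $\xi_i$. The variance is $\frac12\sum_i\mu_i^2\to t^\top Jt$, and $\sum_i\mu_i^4\le d|t|^2\rho_n^2\sum_i\mu_i^2\to0$. Lyapunov's theorem and the Cramér–Wold device give $Z\to_dN(0,J)$. ∎

**Proof of Theorem 1.** Let $\kappa>0$ be the smallest eigenvalue of $J$. We work on the event that $\eta\le\kappa/2$ and $h$ is finite, whose probability tends to one. Off this event $\hat\theta$ may be defined arbitrarily. For $|u|\le r_n$,

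$$
\nabla^2F(u)\preceq-\tfrac\kappa2I,\qquad |\nabla F(u)-Z+Ju|\le\eta|u|, \tag{6}
$$

where the second bound comes from integrating the Hessian from $0$ to $u$.

Since $r_n=o(\sqrt n)$, the coordinates in $S$ keep their signs on $\mathcal B_n$ for large $n$. So, up to an additive constant, $Q_R$ equals

$$
G(u)=F(u)-b^\top u_S-\sum_{j\notin S}a_j|u_j|,\qquad b=\frac{\lambda_1h}{\sqrt n},\qquad a_j=\frac{\lambda_1\omega_{1j}}{\sqrt n}.
$$

The admissible $u$ with $|u|\le r_n$ form a compact convex set. It contains $(u_S,0)$ whenever $|u_S|\le r_n$, because only the coordinates outside $S$ are constrained. On this set $G$ is continuous and strictly concave. It therefore has a unique maximizer $\hat u$ and no other local maximizer. Put $\hat\theta=\theta^*+\hat u/\sqrt n$.

*Part a.* By the first bound in (6),

$$
0\le G(\hat u)-G(0)\le(|Z|+|b|)\,|\hat u|-\tfrac\kappa4|\hat u|^2 .
$$

Since $b=o_p(1)$, we get $|\hat u|\le4(|Z|+|b|)/\kappa=O_p(1)$. With probability tending to one $|\hat u|<r_n$, and then $\hat\theta$ is a local maximizer of $Q_R$.

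*Part b.* For $|u_S|\le M$, (6) gives

$$
|\nabla F(u_S,0)|\le D:=|Z|+(\|J\|+\eta)M=O_p(1).
$$

The concave function $F$ lies below its tangent plane at $(u_S,0)$, so

$$
G(u)-G(u_S,0)\le-\sum_{j\notin S}(a_j-D)\,|u_j| .
$$

By (A2) and $\lambda_1\to\infty$, we have $a_j\to_p\infty$ for every $j\notin S$. With probability tending to one all these $a_j$ exceed $D$. The right side is then negative for every such $u$ with $u_{S^c}\ne0$. Such a point differs from $\hat u$, so it is not a local maximizer.

*Part c.* By part b, $P(\hat u_{S^c}\ne0)\le P(|\hat u_S|>M)+o(1)$ for every $M$. Part a then gives $P(\hat u_{S^c}=0)\to1$. When $|\hat u|<r_n$, the derivative of $G$ in $u_S$ vanishes at $\hat u$, that is, $\nabla_SF(\hat u)=b$. Substituting in (6), and using $\eta|\hat u|=o_p(1)$, yields

$$
J_{SS}\hat u_S+b=Z_S+o_p(1)\to_dN(0,J_{SS}).
$$

The left side is the expression in part c. ∎

**Proof of Theorem 2.** The preceding proof used the likelihood only through the two conclusions of Lemma 1, so it suffices to check these. Set

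$$
W=(n\Sigma^*)^{-1/2}X,\qquad \xi=(\Sigma^*)^{-1/2}(Y-X\beta^*)\sim N(0,I_n),
$$

$$
C_j=(\Sigma^*)^{-1/2}K_j(\Sigma^*)^{-1/2},\qquad C=\sum_j(\hat\theta_j-\theta_j^*)C_j .
$$

In the coordinate $u=\sqrt n(\beta-\beta^*)$, the unpenalized part of $Q_f$ is

$$
F(u)=-\tfrac12(\xi-Wu)^\top(I+C)^{-1}(\xi-Wu),
$$

and $W^\top W\to J_\beta$ by (A3).

If $\theta_j^*>0$, then $\theta_j^*K_j\preceq\Sigma^*$ gives $\|C_j\|\le1/\theta_j^*$. For every $j$ we also have $\|C_j\|\le\|K_j\|/\theta_1^*$. Under either hypothesis of the theorem, with probability tending to one, only matrices $C_j$ of bounded norm occur in $C$. Hence $\|C\|=O_p(n^{-1/2})$, and $(I+C)^{-1}=I-C+O_p(n^{-1})$ in spectral norm.

The Hessian $-W^\top(I+C)^{-1}W$ is constant in $u$ and tends in probability to $-J_\beta$. For each bounded $C_j$, the centred vector $W^\top C_j\xi$ has bounded covariance, so $W^\top C\xi=O_p(n^{-1/2})$. Since $|\xi|=O_p(\sqrt n)$,

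$$
\nabla F(0)=W^\top(I+C)^{-1}\xi=W^\top\xi+O_p(n^{-1/2})\to_dN(0,J_\beta). \qquad ∎
$$

**Proof of Proposition 1.** Representation (5) holds without (A1). Fix $t$ and put $v=t^\top Jt$. The characteristic function of (5) at $s$ has modulus $\prod_i(1+s^2\mu_i^2)^{-1/4}$, so the hypothesis gives $\prod_i(1+s^2\mu_i^2)\to e^{2s^2v}$. Taking $s^2=1$ and $s^2=2$,

$$
\prod_i\Big(1+\frac{\mu_i^4}{1+2\mu_i^2}\Big)=\frac{\prod_i(1+\mu_i^2)^2}{\prod_i(1+2\mu_i^2)}\to1 .
$$

Every factor is at least one, so $\max_i|\mu_i|\to0$. The limit $\sum_i\log(1+\mu_i^2)\to2v$ then implies $\frac12\sum_i\mu_i^2\to v$. Taking $t$ to be a coordinate vector, and then a sum of two coordinate vectors, proves both claims. ∎
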